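\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}

\title{Dependent designs that dominate independent sampling\\ in stochastic score approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The traces in the score equations of a Gaussian process can be estimated from $N$ random probe vectors. Stein, Chen and Anitescu gave a dependent design that removes the variance due to pairs of sites within blocks of size $N$ and is never worse than independent sampling, whatever the matrix. We ask which other sets of pairs can be removed with the same guarantee. Up to a factor of $e$, the answer is given by the largest eigenvalue $\lambda$ of the graph formed by the pairs. Every unbiased estimator, even an adaptive and nonlinear one, needs $N\ge\lambda+1$ matrix--vector products, and we construct a design whenever $N\ge e\lambda+14$. For maximum degree $\Delta$, it is enough that $N\ge2\Delta+3\log N$, and such a design can be generated to any accuracy in time nearly linear in the number of sites. The bounds extend to weighted graphs, and the lower bound is asymptotically exact for regular graphs with small weights. For a Markov field in $d$ dimensions, every choice of blocks has relative excess variance of order at least $N^{-1-1/d}$. The new designs make the excess exponentially small in $N^{1/d}$ and keep the guarantee.
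\end{abstract}

\section{Introduction}\label{sec1}

Likelihood methods for Gaussian processes become expensive when the covariance matrix is too large to factor. Let $Z\in\R^n$ be Gaussian with mean $0$ and covariance matrix $K=K(\theta)$, and put $K_i=\partial K/\partial\theta_i$ and $W^i=K^{-1}K_i$. The costly part of the score function is $\tr(W^i)$. Stein, Chen and Anitescu (2013), henceforth SCA, study the estimating equations
\begin{equation}\label{ascore}
g_i(\theta,N)=\frac12Z'K^{-1}K_iK^{-1}Z-\frac1{2N}\sum_{j=1}^NU_j'W^iU_j=0,
\end{equation}
in which the trace is replaced by an average over random probe vectors $U_j$. Each probe costs one linear solve. The joint law of the probes is called the design. If all their entries are independent random signs [Hutchinson (1990)], then for a symmetric matrix $M$,
\begin{equation}\label{hutch}
\var\Biggl(\frac1N\sum_{j=1}^NU_j'MU_j\Biggr)=\frac4N\sum_{k<l}M_{kl}^2 .
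\end{equation}

SCA also introduce a dependent design, based on a partition of the sites into blocks of size $N$. Its effect on \eqref{hutch} is to delete the terms with $k$ and $l$ in the same block and to leave every other term as it was. It is therefore safe to use when little is known about $M$, as is the case when $M$ involves $K^{-1}$ and changes with $\theta$. On the other hand, blocks have boundaries, and neighbors on opposite sides of a boundary contribute in full. In their analysis of ozone data, SCA found almost no gain from blocking, and they suspected that correlations between successive days were responsible.

Suppose, then, that we are given a graph $G$ whose edges are the pairs that we expect to matter. Can a design delete all the edges of $G$ from \eqref{hutch} without increasing any other term? Blocks can do so only when every connected component of $G$ has at most $N$ sites. We show that the relevant quantity is the largest eigenvalue $\lambda$ of the adjacency matrix of $G$:
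\[
N\ge\lambda+1\ \text{ is necessary},\qquad N\ge e\lambda+14\ \text{ is sufficient}.
\]
For a regular graph of degree $\Delta$, the least possible $N$ lies between $\Delta+1$ and $2\Delta+O(\log\Delta)$. Thus each site can have its own neighborhood of nearly $N/2$ sites removed, and these neighborhoods can overlap in any way. To our knowledge the question has not been considered before. Three lines of earlier work bear on it: probing, random colorings and lower bounds for trace estimation.

Probing takes a proper coloring of $G$ and uses one vector for each color [Tang and Saad (2012); Stathopoulos, Laeuchli and Orginos (2013)]. With random signs it is unbiased. This version was used for Gaussian likelihoods by Aune, Simpson and Eidsvik (2014) and analyzed by Frommer, Rinelli and Schweitzer (2023); see Papace et al.\ (2026) and Epperly, Kressner and Nakatsukasa (2026) for recent accounts. It deletes the edges of $G$, but it multiplies by $N$ the term in \eqref{hutch} for each pair of the same color. Its advantage therefore rests on assumptions about the decay of $M$. One can limit the damage by giving each site in turn a uniformly random color not yet used by its neighbors. The factor $N$ then becomes at most $N/(N-\Delta)$, but it does not become $1$, even for a path on three sites.

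What we need is a random proper coloring in which no two sites agree with probability above $1/N$. A one-dependent coloring with uniform marginals has this property. Holroyd and Liggett (2016) construct one-dependent colorings of $\mathbb Z$ with $4$ colors and of $\mathbb Z^d$ with $4^d$ colors. They also show that on the $\Delta$-regular tree such a coloring needs at least $\Delta^\Delta/(\Delta-1)^{\Delta-1}\sim e\Delta$ colors, so our bound of about $2\Delta$ cannot be obtained from one-dependence. A single color class is a point process with a constrained pair correlation. Kuna, Lebowitz and Speer (2007), extending work of Ambartzumian and Sukiasian, realize such correlations exactly on lattices at densities up to $1/\{e(\Delta+1)\}$. We ask only for an upper bound on the correlation, but we need $N$ classes that partition the sites.

As for lower bounds, Wimmer, Wu and Zhang (2014) find the least worst-case variance among linear nonadaptive unbiased estimators. Meyer et al.\ (2021) and Jiang et al.\ (2021) bound the order of the number of adaptive products needed for a given relative error. For nonadaptive designs, our necessary condition is a weighted form of the inequality of Welch (1974). We prove it, with the same constant, for all unbiased estimators, including adaptive ones such as Hutch++ [Meyer et al.\ (2021)].

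Section~\ref{sec2} states the lower bound, and Section~\ref{sec3} constructs the designs. Section~\ref{sec4} shows how to generate them for large $n$. Section~\ref{sec5} examines the sharpness of the bounds, and Section~\ref{sec6} returns to the score equations. Proofs of the numbered results are in the Appendix.

\section{Limits on variance reduction}\label{sec2}

It is useful to allow a term of \eqref{hutch} to be removed only in part. A \emph{saving matrix} is a symmetric $n\times n$ matrix $S$ with zero diagonal and entries in $[0,1]$. Write $\lambda(S)$ for its largest eigenvalue and $\Delta(S)$ for its largest row sum. Then $\lambda(S)\le\Delta(S)$, with equality when all row sums are equal. We identify a graph with its adjacency matrix.

An \emph{$N$-product estimator} observes $Mx_1,\ldots,Mx_N$, where $x_j$ may depend on a random seed and on the earlier products. It returns a function $T(M)$ of the seed and the products. These functions are required only to be measurable. The estimator \emph{attains} $S$ if, for every real symmetric $M$,
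\begin{equation}\label{attain}
E\,T(M)=\tr(M)\quad\text{and}\quad\var T(M)\le\frac4N\sum_{k<l}(1-S_{kl})M_{kl}^2 .
\end{equation}
A design gives the estimator $T(M)=N^{-1}\sum_jU_j'MU_j$. For a design there is no loss in taking $M$ symmetric, since $T(M)$ depends only on $M+M'$.

\begin{theorem}\label{tlower}
If an $N$-product estimator attains $S$, then
\[
N\ge\lambda(S)+1 .
\]
If, in addition, $S\phi=(N-1)\phi$ for a vector $\phi$ with positive entries, then the variance bound in \eqref{attain} is an equality for almost every $M$.
\end{theorem}

The block design attains, with equality in \eqref{attain}, the graph made up of disjoint cliques of size $N$. This graph has all row sums equal to $N-1$. Hence any unbiased $N$-product estimator that is never worse than the block design has the same variance for almost every $M$. More generally, the average row sum of an attainable $S$ is at most $N-1$. The block design already has the largest possible total saving, and the remaining question is where the saving can be placed.

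\section{Designs from random colorings}\label{sec3}

Fix $\beta_1,\ldots,\beta_N\in\R^N$ with $N^{-1}\sum_j\beta_j\beta_j'=I$. When $N$ is a power of $2$, their entries can be taken to be $\pm1$, as in SCA. Give the sites random colors $c_1,\ldots,c_n\in\{1,\ldots,N\}$ and, independently of the colors, independent random signs $\varepsilon_1,\ldots,\varepsilon_n$. Let the $k$th entry of $U_j$ be $\varepsilon_k\beta_{j,c_k}$. Then
\[
T(M)=\tr(M)+2\sum_{k<l}\varepsilon_k\varepsilon_lM_{kl}1\{c_k=c_l\},
\]
which is unbiased and has variance $4\sum_{k<l}P(c_k=c_l)M_{kl}^2$. This design attains $S$ exactly when
\begin{equation}\label{collide}
P(c_k=c_l)\le\frac{1-S_{kl}}N\qquad\text{for all }k\ne l .
\end{equation}
Our main result is the following. Logarithms are natural.

\begin{theorem}\label{tmain}
Let $S$ be a saving matrix and let $N\ge3$. There is a random coloring satisfying \eqref{collide}, and hence a design with $N$ probes attaining $S$, if either
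\[
\textup{(a)}\quad N\ge2\Delta(S)+3\log N\qquad\text{or}\qquad\textup{(b)}\quad N\ge e\lambda(S)+14 .
\]
\end{theorem}

By Theorem~\ref{tlower}, a saving matrix attained by any estimator with $N_0$ products is therefore attained by a coloring design for every $N\ge eN_0+12$.

We color the sites one at a time. Each uncolored site holds a probability vector over the colors, and this vector evolves as a martingale, a device familiar from semirandom graph coloring [Molloy and Reed (2002)]. When a site receives its color, its neighbors must move away from that color. This makes them more likely to agree with one another, and we compensate by increasing the saving required between them. The next lemma supplies a move for which the increase is small. Write $x_+=\max(x,0)$.

\begin{lemma}\label{lcouple}
Let $m,h\ge2$ be integers, $\mu=\min(m,h)$ and $\gamma=\mu/(\mu-1)$. Let $p$ and $q$ be probability vectors on the colors, with entries at most $1/m$ and $1/h$, respectively. There are probability vectors $q^a$, one for each $a$ with $p(a)>0$, such that, for $a$ drawn from $p$ and every color $b$,
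\[
q^a(a)=0,\qquad E\,q^a(b)=q(b),\qquad q^a(b)\le\gamma q(b),\qquad E\{q^a(b)-q(b)\}_+\le\frac{q(b)}m .
\]
\end{lemma}

The state of the procedure consists of a saving matrix $S$ on the uncolored sites and, for each such site $k$, a probability vector $p_k$ and a number $z_k\ge3$ with $\max_bp_k(b)\le1/z_k$. One may think of $z_k$ as the number of colors still open to $k$. At the start, $p_k$ is uniform and $z_k=N$.

To take a step, select a site $t$. Put $m_k=\lfloor z_k\rfloor$, $\mu_k=\min(m_t,m_k)$ and $\gamma_k=\mu_k/(\mu_k-1)$. Draw $c_t=a$ from $p_t$, and let $p_k^a$ be given by Lemma~\ref{lcouple} with $(p,q,m,h)=(p_t,p_k,m_t,m_k)$. Remove $t$ and, for the remaining sites $k\ne l$, set
\begin{gather}
p_k^+=(1-S_{tk})p_k+S_{tk}p_k^a,\qquad z_k^+=\frac{z_k}{1+S_{tk}(\gamma_k-1)},\label{upd1}\\
1-S_{kl}^+=(1-S_{kl})(1-\delta_{kl}),\qquad\text{where }\ \delta_{kl}=\frac{\min(\gamma_k,\gamma_l)}{m_t}S_{tk}S_{tl}.\label{upd2}
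\end{gather}
The update of $S$ resembles the fill-in of Gaussian elimination. The main task in the proof is to select the sites so that no $z_k$ falls below $3$. Under condition (a), it suffices always to select a site with the largest $z_t$.

When the entries of $S$ are small, a different construction, based on repeated random pairing, removes the factor $2$ in (a).

\begin{theorem}\label{tweak}
Let $N\ge2$ be a power of $2$, and let $0<\sigma\le1/16$. If $\Delta(S)\le N-1$ and all entries of $S$ are at most $\sigma$, then some coloring design with $N$ probes attains $(1-4\sqrt\sigma)S$.
\end{theorem}

If all row sums equal $N-1$, the largest attainable multiple of $S$ thus lies between $1-4\sqrt\sigma$ and $1$, uniformly in $n$ and $N$.

\section{Computational aspects}\label{sec4}

The design depends on neither $\theta$ nor $Z$, so it is generated only once. However, \eqref{upd2} can make $S$ dense, and the procedure may then cost as much as a Cholesky decomposition. We avoid this by sampling the fill-in, an idea that Kyng and Sachdeva (2016) used for graph Laplacians. Here the sample must also respect bounds on the row sums with probability one.

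Lay out arcs $J_k$ of lengths $S_{tk}$ around a circle of circumference $\rho_t=\sum_kS_{tk}$. Apply a uniformly random reflection of the circle, and let $F_{kl}$ be the length of the intersection of $J_k$ with the image of $J_l$. In \eqref{upd2}, replace $S_{tk}S_{tl}$ by $\rho_tF_{kl}$, and discard the increments that are extremely small. This gives the following result.

\begin{theorem}\label{tfast}
Let $G$ be a graph on $n$ sites with maximum degree $\Delta$, let $N\ge\max(3,2\Delta+3\log N)$, and let $0<\epsilon\le1$. With $O(nN)$ storage and $O\{nN^2\log^2(nN/\epsilon)\}$ arithmetic operations and uniform random draws, one can generate a coloring that is always proper and satisfies $P(c_k=c_l)\le(1+\epsilon)/N$ for all $k\ne l$.
\end{theorem}

The edges of $G$ are still removed exactly, and $\epsilon$ can be taken as small as the machine precision at logarithmic cost. For comparison, one iteration of the block conjugate gradient method with $N$ right-hand sides already takes order $nN^2$ operations.

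\section{Examples}\label{sec5}

Cliques are not the only graphs for which Theorem~\ref{tlower} is exact. Let $N\ge3$ and let $G$ be a star with $(N-1)^2$ leaves, so that $\lambda=N-1$. Give the center its own color, and divide the leaves at random into $N-1$ classes of equal size. Two leaves agree with probability $(N-2)/\{(N-1)^2-1\}=1/N$, so $G$ is attained. Removing one full row and column of $M$ therefore takes about $\sqrt n$ probes. Neither the chromatic number, which is $2$, nor the maximum degree, which is $n-1$, gives the right order.

For designs, however, the factors $2$ and $e$ in Theorem~\ref{tmain} cannot be replaced by $1$. Arrange four groups of $b$ sites in a cycle, and join two sites if their groups are equal or adjacent. Then $\lambda=\Delta=3b-1$. Given any design attaining this graph, let $w_k\in\R^N$ consist of the $k$th entries of the probes, divided by $\sqrt N$. Applying \eqref{attain} to matrices supported on one site or one pair shows that the $w_k$ are unit vectors, that they are orthogonal along edges and that $E(w_k'w_l)^2\le1/N$ for $k\ne l$. The Gram matrix of two opposite groups has the form $\bigl(\begin{smallmatrix}I&C\\C'&I\end{smallmatrix}\bigr)$. Its nullity is at most $\tr(C'C)$, which has mean at most $b^2/N$. The two pairs of opposite groups span orthogonal subspaces, so $N\ge4b-2b^2/N$. Since also $N\ge2b$, we get $N\ge(2+\sqrt2)b>1.13\lambda$.

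\section{Application to the score equations}\label{sec6}

Let $\I$ be the Fisher information matrix, with entries $\frac12\tr(W^iW^j)$, and let $B$ be the covariance matrix of $g(\theta,N)$. For an unbiased design independent of $Z$, the Godambe information of \eqref{ascore} is $\I B^{-1}\I$. For a vector $v$, let $M_v$ be the symmetric part of $\sum_iv_iW^i$. If the design attains $S$, then
\begin{equation}\label{excess}
v'(B-\I)v=\frac14\var T(M_v)\le\frac1N\sum_{k<l}(1-S_{kl})(M_v)_{kl}^2 .
\end{equation}
Independent sampling gives equality with $S=0$. The designs of Section~\ref{sec3} are thus at least as informative as independent sampling in every model and at every $\theta$. In particular, they inherit Theorem~2.1 of SCA, which states that $B\preceq\{1+(\kappa+1)^2/(4N\kappa)\}\I$, where $\kappa$ is the condition number of $K$. For local models, the polynomial approximation argument of Demko, Moss and Smith (1984) gives much more.

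\begin{theorem}\label{tscore}
Suppose that the off-diagonal entries of $K$ and all the $K_i$ vanish outside a graph $G_0$, or that this holds for $K^{-1}$ and its first derivatives. If a design attains the graph joining all sites within distance $r\ge1$ in $G_0$, then
\[
B\preceq\Biggl\{1+\frac{(\kappa+1)^2}{N\kappa}\biggl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\biggr)^{2r}\Biggr\}\I .
\]
\end{theorem}

For example, let $A$ be the nearest neighbor graph of a $d$-dimensional torus with equal sides longer than $N\ge3$, and let $K^{-1}=I-\theta A$ with $2d|\theta|<1$. Theorem~\ref{tmain} allows $r$ of order $N^{1/d}$. Hence, for large $N$,
\[
B/\I-1\le CN^{-1}\exp(-cN^{1/d}),
\]
where the positive constants $c$ and $C$ depend only on $d$ and $\theta$.

No choice of blocks comes close to this rate. Here $W=AK$, and by symmetry its entries on the edges all equal $\tr(A^2K)/(2dn)$, which is at least $1/2$. Also $\I\le dn/(1-2d|\theta|)^2$. A block contains no complete line of the torus, so the inequality of Loomis and Whitney (1949) shows that at least $2dN^{1-1/d}$ edges leave it. At least $dnN^{-1/d}$ edges therefore join different blocks. Since \eqref{excess} is an equality for the block design, that design has
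\[
B/\I-1\ge\tfrac14(1-2d|\theta|)^2N^{-1-1/d},
\]
whether the blocks are fixed or random. Exponential rates are already known for probing with a fixed coloring [Frommer, Rinelli and Schweitzer (2023)]. What is new is that such a rate and the guarantee of SCA hold for one and the same design.

Space--time data need no special treatment. SCA used $N=128$ for the ozone data, and for this $N$ condition (a) permits any graph of maximum degree $56$. One could join each pixel to the other $24$ pixels of a $5\times5$ window on the same day, to a $4\times4$ window displaced downwind on the next day and to the corresponding upwind window on the previous day. Missing observations only lower the degrees. We have not tested this choice numerically.

\section{Discussion}\label{sec7}

Up to a constant factor, the only obstacle to removing variance from a set of pairs without adding it elsewhere is the largest eigenvalue of that set. The best asymptotic constant for designs remains open. It lies between $(2+\sqrt2)/3$ and $2$ for regular graphs, and it is at most $e$ in general. The example that rules out the constant $1$ contains large cliques, and we do not know whether $1$ is correct for graphs of large girth.

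All our comparisons concern variances, which determine the Godambe information. They do not extend automatically to tail probabilities. If $M$ has a single nonzero off-diagonal pair, a coloring design makes a large error with small probability, whereas independent sampling makes a nearly Gaussian one. It would be useful to have designs that attain the same savings and also dominate independent sampling in higher moments.

\appendix
\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of Theorem~\ref{tlower}]
Since $\lambda(S)\le n-1$, we may assume $N\le n$. Let $X$ be a symmetric matrix, independent of the seed, whose entries on and above the diagonal are independent centered Gaussians, with variance $2$ on the diagonal and $1$ above it. For a positive vector $\phi$, put $D=\diag(\phi)$ and $s=\sum_k\phi_k$, and apply the estimator to $M=D^{1/2}XD^{1/2}$. By \eqref{attain}, $T=T(M)$ is square integrable.

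Observing $Mx$ is the same as observing $XD^{1/2}x$. We orthogonalize the vectors $D^{1/2}x_j$ in turn, replacing any redundant one by a new direction. Then $T$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by the seed and $Xy_1,\ldots,Xy_N$, where the $y_j$ are orthonormal and adaptively chosen.

Given the seed and the first $j$ products, the compression of $X$ to the orthogonal complement of $y_1,\ldots,y_j$ has the law of $X$ in dimension $n-j$. This fact is standard in query lower bounds [Simchowitz, El Alaoui and Recht (2018); Jiang et al.\ (2021)]. It follows by induction: conditionally on the past, $y_j$ is fixed, orthogonal invariance lets us take it as the first basis vector, and the first row of such a matrix is independent of the remaining block. Consequently,
\[
Y:=E\{\tr(X)\mid\mathcal F\}=\sum_{j=1}^Ny_j'Xy_j,\qquad EY^2=2N .
\]

Unbiasedness gives $E(T\mid X)=\tr(DX)$, so
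\[
E(TY)=E\{T\tr(X)\}=E\{\tr(DX)\tr(X)\}=2s .
\]
By the Cauchy--Schwarz inequality, $ET^2\ge2s^2/N$. Now $E\{\tr(DX)\}^2=2\phi'\phi$, and $EM_{kl}^2=\phi_k\phi_l$ for $k\ne l$. Hence
\begin{equation}\label{sandwich}
\frac{2s^2}N-2\phi'\phi\le E\var(T\mid M)\le\frac2N(s^2-\phi'\phi-\phi'S\phi).
\end{equation}
Thus $\phi'S\phi\le(N-1)\phi'\phi$ for all positive $\phi$. As $S$ is nonnegative, $\lambda(S)\le N-1$. If $S\phi=(N-1)\phi$, the two ends of \eqref{sandwich} agree. The last assertion follows because $M$ has a positive density.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lcouple}]
It suffices to find a joint law $\pi$ with marginals $p$ and $q$ such that
\begin{equation}\label{joint}
\pi(a,a)=0,\qquad\pi(a,b)\le\gamma p(a)q(b),\qquad\sum_a\{\pi(a,b)-p(a)q(b)\}_+\le\frac{q(b)}m,
\end{equation}
and then to set $q^a(b)=\pi(a,b)/p(a)$. The extreme points of the set of probability vectors bounded by $1/m$ are the uniform laws on sets of size $m$. The conditions \eqref{joint} are preserved under mixing in $p$ for fixed $q$, and in $q$ for fixed $p$. So we may take $p$ uniform on a set $L$ of size $m$ and $q$ uniform on a set $H$ of size $h$.

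Write $\pi(a,b)=\{1+x(a,b)\}/(mh)$ on $L\times H$. We need an array $x$ with zero row and column sums, with entries in $[-1,1/(\mu-1)]$, with $x(a,a)=-1$ on $L\cap H$, and whose positive entries sum to at most $1$ in each column.

Suppose first that $h\le m$. With $j=|L\cap H|$, take
\begin{equation}\label{array}
x(a,b)=\begin{cases}
-1,&a=b,\\
1/(h-1),&a\in H,\ a\ne b,\\
(h-j)/\{(h-1)(m-j)\},&a\notin H,\ b\in L,\\
-j/\{(h-1)(m-j)\},&a\notin H,\ b\notin L.
\end{cases}
\end{equation}
The last two cases occur only if $j<m$, and the last only if $j\le h-1$. Direct summation shows that the rows and columns sum to zero. Since $h-j\le m-j$, no entry exceeds $1/(h-1)$. The negative entries of column $b$ sum to $-1$ if $b\in L$, and to $-j/(h-1)\ge-1$ otherwise. This gives both the lower bound on the entries and the column condition.

If $h>m$, use \eqref{array} with the roles of $L$ and $H$ exchanged. Only the column condition needs a new argument. On $[-1,1/(m-1)]$ we have $x_+\le(1+x)/m$, and summing over the $m$ entries of a column gives the result.
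\end{proof}

\begin{proof}[Proof of Theorem~\ref{tmain}]
Suppose for the moment that the sites can be selected so that all $z_k$ remain at least $3$. Then $\gamma_k\le3/2$ and $\delta_{kl}\le1/2$, so $S^+$ is a saving matrix. Lemma~\ref{lcouple} gives $p_k^+(b)\le1/z_k^+$. The procedure is therefore well defined. We claim that, started from any state that it reaches, it produces colors with
\begin{equation}\label{claim}
P(c_k=b)=p_k(b),\qquad P(c_k=c_l=b)\le(1-S_{kl})p_k(b)p_l(b)\quad(k\ne l).
\end{equation}
Summing over $b$ in the initial state then gives \eqref{collide}.

We prove \eqref{claim} by induction on the number of uncolored sites. The marginals are correct because $Ep_k^+=p_k$. Since $p_k^b(b)=0$,
\[
P(c_t=c_k=b)=p_t(b)(1-S_{tk})p_k(b).
\]
For distinct $k,l\ne t$, the last two properties in Lemma~\ref{lcouple} give
\[
\operatorname{cov}\{p_k^a(b),p_l^a(b)\}=E\bigl[p_k^a(b)\{p_l^a(b)-p_l(b)\}\bigr]\le\frac{\gamma_k}{m_t}p_k(b)p_l(b).
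\]
By symmetry, the same holds with $\gamma_l$ in place of $\gamma_k$. Thus $E\{p_k^+(b)p_l^+(b)\}\le(1+\delta_{kl})p_k(b)p_l(b)$, and the induction hypothesis yields
\begin{equation}\label{step}
P(c_k=c_l=b)\le(1-S_{kl})(1-\delta_{kl})(1+\delta_{kl})p_k(b)p_l(b).
\end{equation}
This proves the claim.

It remains to select the sites. Fix a positive vector $\phi$ and a continuous, strictly increasing function $f$ on $[3,N]$ with $f(3)=0$. Define
\[
\rho_k=\frac1{\phi_k}\sum_lS_{kl}\phi_l,\qquad R(z)=\int_3^z\frac{f(x)}x\,dx,
\]
where $S$ is the current matrix and the sum is over uncolored sites. We shall maintain
\begin{equation}\label{inv}
3\le z_k\le N,\qquad\rho_k\le R(z_k)\qquad\text{for all uncolored }k.
\end{equation}
We first show that a step preserves \eqref{inv} if the selected site $t$ satisfies
\begin{equation}\label{select}
\frac{\phi_t}{\phi_k}\biggl\{\mu_k\biggl(1-\frac{\rho_t}{m_t}\biggr)-1\biggr\}\ge f(z_k)\qquad\text{for all uncolored }k\ne t.
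\end{equation}
Put $u_k=S_{tk}/(\mu_k-1)$, so that $z_k^+=z_k/(1+u_k)$. Since $S_{kl}^+\le S_{kl}+\gamma_kS_{tk}S_{tl}/m_t$, condition \eqref{select} gives
\begin{equation}\label{drop}
0\le\rho_k^+\le\rho_k-S_{tk}\frac{\phi_t}{\phi_k}\biggl(1-\frac{\gamma_k\rho_t}{m_t}\biggr)\le R(z_k)-u_kf(z_k).
\end{equation}
If $z_k=3$, then $\rho_k=0$, so $S_{tk}=0$ and nothing changes at $k$. If $z_k>3$, then \eqref{drop} and the bound $R(z_k)\le f(z_k)\log(z_k/3)$ imply $u_k\le\log(z_k/3)$. Hence $z_k^+\ge z_ke^{-u_k}\ge3$. Moreover,
\[
R(z_k)-R(z_k^+)\le f(z_k)\log(1+u_k)\le u_kf(z_k),
\]
so \eqref{drop} gives $\rho_k^+\le R(z_k^+)$, as required.

Under (a), take all $\phi_k=1$ and $f(z)=(z-3)/2$. Then
\[
2R(N)=N-3-3\log(N/3)\ge N-3\log N,
\]
so \eqref{inv} holds at the start. Select $t$ with the largest $z_t$, so that $\mu_k=m_k$. Since $\rho_t\le R(z_t)\le(z_t-3)/2\le m_t/2$, the left side of \eqref{select} is at least $m_k/2-1\ge f(z_k)$.

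Under (b), take a positive $\phi$ with $S\phi\le\lambda(S)\phi$ for the initial $S$. Such a vector is obtained by joining Perron vectors of the connected components of $S$. Take
\[
f(z)=(z-3)\{1-e^{-(z-3)/N}\}.
\]
Using $1-e^{-y/N}\le y/N$, we have
\[
R(N)=\int_0^{N-3}\Bigl(1-\frac3{y+3}\Bigr)(1-e^{-y/N})\,dy\ge\frac Ne-3(1-e^{-1})-3\ge\frac{N-14}e,
\]
so \eqref{inv} holds at the start. The same inequality gives $R(z)\le(z-3)^2/(2N)$, so that again $\rho_t\le m_t/2$. Put $\psi(z)=z-2-R(z)$. Then
\[
\psi(z)\ge1+\int_0^{z-3}e^{-y/N}\,dy>N\{1-e^{-(z-3)/N}\},
\]
and therefore $f(z)\le(z-3)\psi(z)/N$.

Select $t$ to maximize $\phi_t\psi(z_t)$, so that $\phi_t/\phi_k\ge\psi(z_k)/\psi(z_t)$. If $\mu_k=m_t$, the expression in braces in \eqref{select} equals $m_t-\rho_t-1\ge\psi(z_t)$. If $\mu_k=m_k$, then, because $2(1-\rho_t/m_t)\ge1$, it is at least
\[
(m_k-2)\frac{m_t-\rho_t}{m_t}\ge\frac{(z_k-3)\psi(z_t)}N .
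\]
In both cases the left side of \eqref{select} is at least $(z_k-3)\psi(z_k)/N\ge f(z_k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tweak}]
We assign the colors one binary digit at a time. For $0\le i\le\log_2N$, let $\xi_{kl}^i$ indicate that $k$ and $l$ agree in their first $i$ digits. To assign digit $i+1$, put
\[
x_{kl}=\frac{2^iS_{kl}}{N-1},\qquad\Lambda_k=\sum_lx_{kl}\xi_{kl}^i,\qquad y_{kl}=\frac{x_{kl}\xi_{kl}^i}{(1+\sigma)\max(1,\Lambda_k,\Lambda_l)}.
\]
Note that $x_{kl}\le\sigma$, that $\sum_lx_{kl}\le2^i$ and that the values of $x_{kl}$ over all stages sum to $S_{kl}$.

By the theorem of Edmonds (1965), nonnegative edge weights are the inclusion probabilities of a random matching if they sum to at most $1$ at each site and to at most $(j-1)/2$ within each set of odd size $j$. The first condition holds for $y$. So does the second, since the sum within such a set is at most
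\[
\frac{j\min\{1,(j-1)\sigma\}}{2(1+\sigma)}\le\frac{j-1}2 .
\]
Draw such a matching. Give matched sites opposite random digits, using independent fair choices for different pairs and for unmatched sites.

Conditionally on the matching, any $j$ given sites receive the same digit with probability $0$ or $2^{1-j}$. They therefore agree in the first $i$ digits with probability at most $2^{-i(j-1)}$. Fix $k\ne l$ and put $s=\sigma^{-1/2}$. We have
\[
e^{s\Lambda_k}\le e^{s\sigma}\prod_{t\ne k,l}\{1+(e^{sx_{kt}}-1)\xi_{kt}^i\}.
\]
Expanding the product and using $e^u-1\le u+u^2$ on $[0,1]$, we obtain
\[
2^iE(\xi_{kl}^ie^{s\Lambda_k})\le\exp\Bigl\{s\sigma+2^{-i}\sum_t(e^{sx_{kt}}-1)\Bigr\}\le\exp(\sqrt\sigma+s+1).
\]
Since $u_+\le e^{su-1}/s$, it follows that $2^iE\{\xi_{kl}^i(\Lambda_k-1)_+\}\le\sqrt\sigma e^{\sqrt\sigma}\le1.3\sqrt\sigma$. The same bound holds with $\Lambda_l$.

Let $\pi_i=2^iE\xi_{kl}^i$. Then $\pi_0=1$ and $\pi_i-\pi_{i+1}=2^iEy_{kl}$. This difference lies in $[0,x_{kl}]$, so $\pi_i\ge1-\sigma$ throughout. Because $1/\max(1,\Lambda_k,\Lambda_l)\ge1-(\Lambda_k-1)_+-(\Lambda_l-1)_+$,
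\[
\pi_i-\pi_{i+1}\ge x_{kl}\frac{1-\sigma-2.6\sqrt\sigma}{1+\sigma}\ge(1-4\sqrt\sigma)x_{kl}.
\]
Summing over the stages gives $NP(c_k=c_l)\le1-(1-4\sqrt\sigma)S_{kl}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tfast}]
Use the selection rule for condition (a). If $\rho_t=0$, no update is needed. Otherwise, draw the reflection independently of $c_t$. The matrix $F$ is symmetric, with $\sum_lF_{kl}=S_{tk}$ and $EF_{kl}=S_{tk}S_{tl}/\rho_t$. Let $\eta=\epsilon/(4n)$. In \eqref{upd2}, use
\[
\widetilde\delta_{kl}=\min(\gamma_k,\gamma_l)\rho_tF_{kl}/m_t,
\]
replaced by $0$ if it is less than $\eta$. Then $\widetilde\delta_{kl}\le\frac34F_{kl}$ and $\sum_l\widetilde\delta_{kl}\le S_{tk}\gamma_k\rho_t/m_t$. Hence \eqref{drop} and \eqref{inv} hold for every outcome. Since $E\widetilde\delta_{kl}\ge\delta_{kl}-\eta$, the product $(1-\delta_{kl})(1+\delta_{kl})$ in \eqref{step} is replaced by a number at most $1+2\eta$. The induction now gives \eqref{collide} with an extra factor $(1+2\eta)^n\le1+\epsilon$. In particular, the coloring is proper.

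We next count the nonzero entries $S_{tk}$ that are processed. Identifying each point of the circle with its reflection folds the circle onto a segment and maps the arcs to intervals. Almost every point lies in at most two of these intervals. The pairs $k\ne l$ with $F_{kl}>0$ thus form an interval graph without triangles, which is a forest. Rooting its components, we can assign each such pair to one of its endpoints $k$, using no endpoint twice. The increment assigned to $k$ is at most $\frac34S_{tk}$.

It follows that the number of nonzero entries never increases, which gives the storage bound. Every nonzero entry is at least $\eta$. Consider the sum of $\log(2S_{kl}/\eta)$ over the nonzero entries with $k<l$. The function $\log(2x/\eta)$ is positive, increasing and subadditive on $[\eta,\infty)$. Each processed entry therefore lowers the sum by at least $\log(4/3)$, even after its assigned increment is added. So $O\{nN\log(2/\eta)\}$ entries are processed in all.

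Finally, each $p_k^a$ can be computed in $O(N\log N)$ operations. Before the step, replace $p_t$ by the uniform law on a random set $L$ of size $m_t$ with inclusion probabilities $m_tp_t(b)$, drawn by systematic sampling [Madow (1949)]. This is allowed because \eqref{claim} is linear in $p_t$ and the step requires only $p_t(b)\le1/m_t$. Systematic sampling also represents $p_k$ as an average of uniform laws on sets $H$ of size $m_k$. These sets are indexed by a point on a circle, and each color belongs to $H$ along one arc. For $b\ne a$, the array \eqref{array} and its transposed version depend only on $|L\cap H|$, on whether $a\in H$ and on whether $b\in L$. After sorting the endpoints of the arcs, two cumulative sums therefore give all entries of $p_k^a$. Maintaining the sparse matrix and the largest $z_t$ costs $O(\log n)$ per entry. The stated bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tscore}]
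Replacing the family $K(\theta)$ by $K(\theta)^{-1}$ changes the sign of $M_v$ and leaves $\kappa$ and $\I$ unchanged. It is thus enough to treat the first case. Put $K_v=\sum_iv_iK_i$ and $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. A scaled Chebyshev polynomial $\chi$ of degree $r$ has $\chi(0)=1$ and $|\chi|\le2\omega^r$ on the spectrum of $K$. The matrix $\{I-\chi(K)\}K^{-1}$ is a polynomial in $K$ of degree $r-1$. Hence, at pairs more than distance $r$ apart, $M_v$ agrees with the symmetric part $P$ of $\chi(K)K^{-1}K_v$.

Let $\nu_1,\ldots,\nu_n$ be the eigenvalues of $K$, and let $Q$ represent $K_v$ in a corresponding orthonormal basis of eigenvectors. Then
\[
\tr(P^2)=\frac14\sum_{k,l}\biggl\{\frac{\chi(\nu_k)}{\nu_k}+\frac{\chi(\nu_l)}{\nu_l}\biggr\}^2Q_{kl}^2\le\omega^{2r}\frac{(\kappa+1)^2}\kappa\sum_{k,l}\frac{Q_{kl}^2}{\nu_k\nu_l}.
\]
The last sum equals $2v'\I v$. By \eqref{excess}, $v'(B-\I)v\le\tr(P^2)/(2N)$, and the theorem follows.
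\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}\setlength{\parsep}{0pt}}
\item Aune, E., Simpson, D. P. and Eidsvik, J. (2014). Parameter estimation in high dimensional Gaussian distributions. \emph{Stat. Comput.} \textbf{24} 247--263.
\item Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} \textbf{43} 491--499.
\item Edmonds, J. (1965). Maximum matching and a polyhedron with 0,1-vertices. \emph{J. Res. Nat. Bur. Standards} \textbf{69B} 125--130.
\item Epperly, E. N. W., Kressner, D. and Nakatsukasa, Y. (2026). Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157.
\item Frommer, A., Rinelli, M. and Schweitzer, M. (2023). Analysis of stochastic probing methods for estimating the trace of functions of sparse symmetric matrices. arXiv:2308.07722.
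\item Holroyd, A. E. and Liggett, T. M. (2016). Finitely dependent coloring. \emph{Forum Math. Pi} \textbf{4} e9.
\item Hutchinson, M. F. (1990). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. \emph{Comm. Statist. Simulation Comput.} \textbf{19} 433--450.
\item Jiang, S., Pham, H., Woodruff, D. P. and Zhang, Q. (2021). Optimal sketching for trace estimation. arXiv:2111.00664.
\item Kuna, T., Lebowitz, J. L. and Speer, E. R. (2007). Realizability of point processes. \emph{J. Stat. Phys.} \textbf{129} 417--439.
\item Kyng, R. and Sachdeva, S. (2016). Approximate Gaussian elimination for Laplacians: Fast, sparse, and simple. In \emph{Proc. 57th IEEE Symposium on Foundations of Computer Science} 573--582.
\item Loomis, L. H. and Whitney, H. (1949). An inequality related to the isoperimetric inequality. \emph{Bull. Amer. Math. Soc.} \textbf{55} 961--962.
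\item Madow, W. G. (1949). On the theory of systematic sampling, II. \emph{Ann. Math. Statist.} \textbf{20} 333--354.
\item Meyer, R. A., Musco, C., Musco, C. and Woodruff, D. P. (2021). Hutch++: Optimal stochastic trace estimation. In \emph{Symposium on Simplicity in Algorithms} 142--155.
\item Molloy, M. and Reed, B. (2002). \emph{Graph Colouring and the Probabilistic Method}. Springer, Berlin.
\item Papace, M., Frommer, A., Jimenez-Merchan, J., Lang, B., Ramirez-Hidalgo, G. and Schneider, C. (2026). Probing and graph coloring techniques for trace estimation in Lattice QCD. arXiv:2606.00394.
\item Simchowitz, M., El Alaoui, A. and Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{Proc. 50th ACM Symposium on Theory of Computing} 1249--1259.
\item Stathopoulos, A., Laeuchli, J. and Orginos, K. (2013). Hierarchical probing for estimating the trace of the matrix inverse on toroidal lattices. \emph{SIAM J. Sci. Comput.} \textbf{35} S299--S322.
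\item Stein, M. L., Chen, J. and Anitescu, M. (2013). Stochastic approximation of score functions for Gaussian processes. \emph{Ann. Appl. Stat.} \textbf{7} 1162--1191.
\item Tang, J. M. and Saad, Y. (2012). A probing method for computing the diagonal of a matrix inverse. \emph{Numer. Linear Algebra Appl.} \textbf{19} 485--501.
\item Welch, L. R. (1974). Lower bounds on the maximum cross correlation of signals. \emph{IEEE Trans. Inform. Theory} \textbf{20} 397--399.
\item Wimmer, K., Wu, Y. and Zhang, P. (2014). Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112.
\end{list}

\end{document}
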